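# Overfitting of Hyperbolic Neural Networks Under Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strongly an $L^2$ penalty constrains a hyperbolic neural network of curvature $-c$ with $k$ hidden layers of unrestricted width. When biases are measured in Poincaré coordinates, networks of penalty at most $1/c$ are uniformly Lipschitz, while any larger budget gives universal approximation. No choice of regularization parameter then makes regression consistent. When biases are measured by geodesic distance, memorizing $N$ labels costs only order $\log^2N$, with an explicit sharp constant, and the optimally tuned estimator has worst-case error of exact order $1/\log^2N$. Lorentz coordinates restore a polynomial rate, with sharp exponent $1/(2k+1)$.

**Keywords** Hyperbolic neural network · Weight decay · Memorization · Convergence rate

**Mathematics Subject Classification** 53Z50 · 68T07 · 62G08

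## 1 Introduction

Hyperbolic feed-forward neural networks (HFFNNs) [3] process data in the Poincaré ball, and their biases are themselves points of the ball. Whiting, Wang and Xin [13] studied Riemannian gradient descent on the square loss of such a network plus a weight decay term $\lambda|\mathbf W|_2^2$. They use this term to keep the iterates in a compact set. Its usual purpose is to stop a network from fitting noise, and we ask whether it still does so.

For Euclidean networks the answer is known. A Frobenius norm budget controls complexity at every width [4, 8, 9], so at fixed depth the cost of memorizing $N$ labels is a power of $N$. The least norm needed to represent a function at unlimited width was studied in [10]. For HFFNNs, universal approximation without a norm budget was proved in [5], Lipschitz estimates appear in [2, 7], and [2] gives a PAC-Bayesian bound. To our knowledge, neither the penalty needed to memorize data nor the accuracy of the penalized estimator has been determined.

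We find both. The norm of a bias $b$ is not specified in [13], and it has three natural meanings. They are comparable near the origin, but give very different answers. In the table, the inputs lie within distance $D$ of the origin, their dimension is arbitrary, and $k_D=k-1/(1+D^2)$.

| Norm of $b$ | Cost of memorizing $N$ labels | Worst-case squared error at the best $\lambda$ |
|---|---|---|
| Poincaré | exactly $1/c$ for large $N$ | does not tend to $0$ |
| Geodesic | $(1+o(1))\log^2N/(4ck_D)$ | $\Theta(1/\log^2N)$ |
| Lorentz | $N^{1/(2k+1)+o(1)}$ | $N^{-1/(2k+1)+o(1)}$ |

The reason is that a Möbius bias amplifies signals, by a factor that can be exponential in its distance from the origin. It can therefore do the work of a large weight matrix at a fraction of the price. We also show that for ReLU networks the slow rate persists in every fixed dimension, and that the Poincaré penalty can fail to keep gradient descent bounded.

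## 2 Background

### 2.1 Hyperbolic Neural Networks

We use the ball $\mathbb D_c^d$ and the Möbius operations of [3, 13]. Fix $c>0$, $D>0$ and $k\geqslant1$, and let $\Omega_d=\{x\in\mathbb D_c^d:\operatorname{dist}(0,x)\leqslant D\}$. A *network* has $k$ hyperbolic layers of arbitrary finite widths and a Euclidean output layer:
$$f(x)=a_0+\langle a,\log_0^c(f_k\circ\cdots\circ f_1(x))\rangle,\qquad f_i(x)=\sigma^{\otimes_c}(W_i^{\otimes_c}x\oplus_cb_i).$$
We assume that $\sigma$ is 1-Lipschitz and not linear, that $\sigma(0)=0$, and that its slope is bounded below by a positive number on some interval $[0,t_0]$. Examples are tanh and ReLU. Unless stated otherwise, constants $C$ depend only on $c,k,D,\sigma$, and $N$ is large.

It is convenient to use normal coordinates. Put $\kappa=2\sqrt c$ and $\tau(t)=\kappa\sigma(t/\kappa)$. Then $\tau$ is 1-Lipschitz, and for some $\mu\in(0,1]$,
$$\tau(t)-\tau(s)\geqslant\mu(t-s)\qquad(0\leqslant s\leqslant t\leqslant\mu).\tag{1}$$
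The vector $h_0=\kappa\log_0^cx$ has norm at most $\varrho=\sqrt c\,D$ on $\Omega_d$. Write $\kappa\log_0^cb_i=B_iu_i$, where $\|u_i\|=1$ and $B_i=\sqrt c\operatorname{dist}(0,b_i)$. The network becomes
$$h_i=\tau\big(T_{B_i,u_i}(W_ih_{i-1})\big),\qquad f=a_0+\langle a,h_k\rangle/\kappa .$$
Here $T=T_{B,u}$ is defined by $E(T(v))=E(v)\oplus_1E(Bu)$, with $E(v)=\tanh(\|v\|/2)\,v/\|v\|$.

Left Möbius addition is a Lorentz boost in the hyperboloid model. With $r=\|v\|$, $s=\langle v,u\rangle$ and $\rho=\|T(v)\|$, this gives
$$\begin{aligned}\cosh\rho&=\cosh B\cosh r+s\sinh B\,\frac{\sinh r}{r},\\ \frac{\sinh\rho}{\rho}\,T(v)&=(\sinh B)\,u+\Big(\cosh B\,\frac{\sinh r}{r}+s\sinh B\,\frac{\cosh r-1}{r^2}\Big)v.\end{aligned}\tag{2}$$
In particular, $r,B,\rho$ satisfy the triangle inequalities.

### 2.2 Weight Decay

The *penalty* of a network is
$$P=a_0^2+\|a\|^2+\sum_{i=1}^k\big(\|W_i\|_F^2+\psi(B_i)\big),$$
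where $\psi$ is one of the following.

- **Poincaré:** $\psi(B)=\tanh^2(B/2)/c=\|b\|^2$.
- **Geodesic:** $\psi(B)=B^2/c=\operatorname{dist}(0,b)^2$.
- **Lorentz:** $\psi(B)=\sinh^2(B)/c$, the squared norm of the spatial coordinates of $b$ on the hyperboloid.

**Definition 1** The *memorization cost* $\Pi_N$ is the infimum of all $Q$ with the following property. There are $d$ and $x_1,\dots,x_N\in\Omega_d$ such that, for every $\xi\in\{\pm1\}^N$, some network with $P\leqslant Q$ satisfies $\xi_nf(x_n)\geqslant1$ for all $n$.

For regression we take the realizable setting of [13] and add noise. A *design* consists of distinct points $x_1,\dots,x_N\in\Omega_d$. The labels are $y_n=g(x_n)+\xi_n$, where the *teacher* $g$ is a network and the $\xi_n$ are independent uniform signs. We write $\langle v,w\rangle_N=N^{-1}\sum_nv_nw_n$ and identify functions with their values on the design.

**Definition 2** A *$\lambda$-fit* is a network $\hat f$ whose loss $\mathcal L=\|\hat f-y\|_N^2+\lambda P$ is within $1/N$ of the infimum over all networks. Its *error* is $\mathcal E=\|\hat f-g\|_N^2$.

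"With high probability" means with probability tending to 1 as $N\to\infty$, uniformly over the designs and teachers allowed in the statement.

### 2.3 Amplification by a Bias

The next proposition bounds the amplification of $T$ and shows that the exponential order is attained.

**Proposition 1** *(i) On the ball $\|v\|\leqslant R$, the map $T_{B,u}$ is Lipschitz with constant $5(1+B)e^{\min(B,R)}$. Also, $T_{B,u}(v)$ is 1-Lipschitz in $B$.*

*(ii) The map $T_{B,u}$ is injective. Given $K,B\geqslant0$ and $t\in[0,1]$, there are numbers $s,\epsilon$ such that*
$$T_{B,u}(su+\epsilon w)=Ku+w\quad\text{for all }w\perp u\text{ with }\|w\|=t.$$
*They satisfy $|s|\leqslant B+C_K$ and $0<\epsilon\leqslant C_K(1+B)e^{-B}$, where $C_K$ depends only on $K$.*

*Proof* (i) First work in the plane $\mathbb C$, with $u=1$ and $v=re^{\mathrm i\theta}$. Since $T$ is smooth, it suffices to bound its derivatives where $r,\rho>0$. By (2), $T=\rho e^{\mathrm i(\theta-\varphi)}$, where
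$$\sinh\rho\cos\varphi=\cosh B\sinh r+\sinh B\cosh r\cos\theta,\qquad \sinh\rho\sin\varphi=\sinh B\sin\theta .$$
Differentiating these equations and the first line of (2) gives
$$\rho_r=\cos\varphi,\quad\varphi_r=-\coth\rho\sin\varphi,\quad\rho_\theta=-\sinh r\sin\varphi,\quad\varphi_\theta=\cosh r-\sinh r\coth\rho\cos\varphi .$$
By convexity, $\sinh(\rho|\sin\varphi|)\leqslant\sinh\rho\,|\sin\varphi|\leqslant\sinh B$. Together with $1\leqslant\rho\coth\rho\leqslant1+\rho$, this yields
$$|T_r|\leqslant1+\rho|\sin\varphi|\leqslant1+B,\qquad|T_\theta|\leqslant(1+2\rho)\sinh r .$$
For fixed $r$, the point with hyperbolic polar coordinates $(\rho,\varphi)$ is the image of $(B,\theta)$ under a fixed isometry. Hence
$$\rho_B^2+\varphi_B^2\sinh^2\rho=1,\qquad\rho_\theta^2+\varphi_\theta^2\sinh^2\rho=\sinh^2B .$$
It follows that $|T_B|\leqslant1$ and $|T_\theta|\leqslant\rho+\sinh B$.

Now use $\rho\leqslant r+B$. The two bounds on $T_\theta$ give $|T_\theta|/r\leqslant(1+4B)e^r$ if $r\leqslant B$, and $|T_\theta|/r\leqslant2+e^B$ if $r\geqslant B$. Adding the bound on $T_r$ proves the planar claim.

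In higher dimensions, for $w\perp u$ and $t=\|w\|$,
$$T_{B,u}(su+w)=F_B(s,t)\,u+G_B(s,t)\,w/t,\tag{3}$$
where $(F_B,G_B)$ is the planar map. The additional singular values of the differential equal $|G_B|/t$. They obey the same bound because $G_B(s,0)=0$.

(ii) By the right cancellation law [11], the equation $x\oplus_1b=y$ has the unique solution
$$x=\frac{(1-\|b\|^2)y-(1-\|y\|^2)b}{1-\|b\|^2\|y\|^2}.$$
Take $b=E(Bu)$ and $y=E(Ku+w)$. Then $x$ is a combination of $u$ and $w$ whose coefficients depend only on $K,B,t$. Since $1-\|b\|^2\leqslant4e^{-B}$, the coefficient of $w$ is positive and at most $C_Ke^{-B}$. Finally, $v=E^{-1}(x)$ has norm $r\leqslant B+K+1$, and $v=r\coth(r/2)\,x$ with $r\coth(r/2)\leqslant2+r$. ∎

## 3 Regularization of HFFNNs Under Weight Decay

We use two classical results.

**Theorem (Leshno et al. [6])** *If $\tau$ is continuous and not a polynomial, the functions $h\mapsto\langle a,\tau(Ah+\beta)\rangle$ are uniformly dense in the continuous functions on any compact subset of $\mathbb R^d$.*

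For a bounded set $S\subset\mathbb R^N$, let $\mathcal N(S,\epsilon)$ be its Euclidean covering number. With $\chi$ a standard Gaussian vector, put
$$\mathsf w(S)=\mathbb E\sup_{z\in S}\langle\chi,z\rangle,\qquad\mathsf s(S)=\sup_{\epsilon>0}\epsilon\sqrt{\log\mathcal N(S,\epsilon)} .$$
Requiring the centers of a cover to lie in $S$ changes $\mathsf s$ by at most a factor of 2.

**Theorem (Sudakov, Fernique, Dudley; see [12, Chapters 7 and 8])** *For $N\geqslant2$ and an absolute constant $C$,*
$$\mathsf s(S)/C\leqslant\mathsf w(S)\leqslant C\,\mathsf s(S)\log N.\tag{4}$$
*Applying a 1-Lipschitz function to each coordinate does not increase $\mathsf w$.*

We begin with the Poincaré penalty, for which there is an abrupt transition.

**Theorem 1** *Consider the Poincaré penalty, in any input dimension $d$.*

*(i) There is $L_*=L_*(c,k,D)$ such that every network with $P\leqslant1/c$ is $L_*$-Lipschitz on $\Omega_d$.*

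*(ii) For every $\epsilon>0$, the networks with $P<1/c+\epsilon$ are dense in $C(\Omega_d)$.*

*Proof* (i) Let $B=B_j$ be the largest of the $B_i$. The budget forces $\tanh^2(B_i/2)\leqslant1/2$ for $i\ne j$, and
$$\|a\|,\ \|W_i\|_F\leqslant c^{-1/2}\operatorname{sech}(B/2).$$
Thus every layer other than the $j$th has bounded parameters, and $\|W_jh_{j-1}\|\leqslant C$ on $\Omega_d$. The map $x\mapsto h_0$ is $\sqrt c$-Lipschitz for the hyperbolic distance. By Proposition 1(i),
$$\operatorname{Lip}(f)\leqslant C(1+B)\operatorname{sech}(B/2),\tag{5}$$
which is bounded in $B$.

(ii) Give the first $k-1$ layers width $d$, matrices $\eta'I$, and biases $B_iu_i=\eta(1,\dots,1)$. Choose $\eta\in(0,\mu)$ small, and then $\eta'>0$ much smaller. These layers cost less than $\epsilon/3$, and all their pre-activations lie in $(0,\mu)^d$. By (1) and Proposition 1(ii), $h_{k-1}$ is injective on $\Omega_d$. Any continuous target is therefore a continuous function of $h_{k-1}$.

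A Lipschitz polynomial is affine, so $\tau$ is not a polynomial. Hence the target can be approximated by some $\langle a,\tau(Ah_{k-1}+\beta)\rangle/\kappa$. Repeating each neuron $m$ times and dividing its output weight by $m$ preserves this function, so we may assume $\|a\|^2<\epsilon/3$.

Add one more neuron, with output weight zero, and set
$$W_k=\begin{pmatrix}A/B\\0\end{pmatrix},\qquad Bu=\Big(\beta,\sqrt{B^2-\|\beta\|^2}\Big).$$
Let $B\to\infty$. For $v=W_kh_{k-1}$ we have $r\to0$ and $|\rho-B|\leqslant r$, so (2) gives
$$T_{B,u}(v)=(1+o(1))Bu+(1+o(1))Bv,$$
where the $o(1)$ terms are scalars and are uniform on $\Omega_d$. The coordinates other than the last thus converge uniformly to $Ah_{k-1}+\beta$. Meanwhile $\|W_k\|_F\to0$, and the last bias costs less than $1/c$. ∎

**Theorem 2** *For the Poincaré penalty, $\Pi_N=1/c$ for all large $N$. For the geodesic and Lorentz penalties, respectively,*
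$$\Pi_N=(1+o(1))\frac{\log^2N}{4ck_D}\qquad\text{and}\qquad\Pi_N=N^{1/(2k+1)+o(1)}.$$

*Proof* Fix $N$ points. For $Q\geqslant1$, let $\mathcal F(Q)\subset\mathbb R^N$ be the set of output vectors of networks with $P\leqslant Q$. We claim that
$$\mathsf w(\mathcal F(Q))\leqslant C\sqrt N(\log N)^{2k}\times\begin{cases}Q^C\exp\sqrt{ck_DQ}&\text{(geodesic)},\\ Q^{k+1/2}(\log2Q)^k&\text{(Lorentz)}.\end{cases}\tag{6}$$
The Lorentz case follows from Lemma 1 below, because $|a_0|$, $\|a\|$, $\|W_i\|_F$ and $e^{B_i}$ are all at most $C\sqrt Q$.

In the geodesic case, put $B_*=\min(B_1,\varrho\|W_1\|_F)$. Then
$$cQ\geqslant(1+D^{-2})B_*^2+\sum_{i\geqslant2}B_i^2,$$
so Cauchy-Schwarz gives $B_*+\sum_{i\geqslant2}B_i\leqslant\sqrt{ck_DQ}$. Group the networks by the integer parts of the $\|W_i\|_F$ and the $B_i$. There are at most $CQ^k$ groups. Apply Lemma 1 to each, using the next integers as bounds. Since $\mathsf w$ is subadditive on unions of sets containing $0$, (6) follows.

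If every sign pattern is realized with margin 1, choosing the pattern of $\chi$ shows that $\mathsf w(\mathcal F(Q))\geqslant\sqrt{2/\pi}\,N$. With (6), this proves the geodesic and Lorentz lower bounds.

For the Poincaré penalty, a nonconstant pattern requires $\operatorname{Lip}(f)\geqslant1/D$. If $P\leqslant1/c$, then (5) bounds all the $B_i$ by a constant. By Lemma 1, the outputs of these networks, together with $0$, have $\mathsf w=o(N)$. So they cannot realize all nonconstant patterns, and $\Pi_N\geqslant1/c$. Theorem 1(ii) gives equality.

For the remaining upper bounds we use Lemma 2 below, with $p^2+q^2\leqslant\varrho^2$. In the Lorentz case take $m=2$, $M=N^{1/(4k+2)}\log N$ and $B_i=\log M$. The penalty is $O(N^{1/(2k+1)}\log^2N)$.

In the geodesic case put $\vartheta=D^2/(1+D^2)$, and take
$$M=1,\qquad B_1=\vartheta\beta,\qquad B_2=\dots=B_k=\beta,\qquad k_D\beta=\tfrac12\log N+(k+1)\log\log N .$$
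For fixed $p,q,m$, the penalty is at most
$$\beta^2\Big[\vartheta^2\Big(\frac1c+\frac1{p^2}\Big)+(k-1)\Big(\frac1c+\frac4{\mu^4m}\Big)+o(1)\Big].$$
Let $N\to\infty$, and then $p\uparrow\varrho$ and $m\to\infty$. The bracket tends to $k_D/c$, which gives the stated constant. ∎

**Theorem 3** *(i) For the Poincaré penalty and any $\lambda\geqslant0$, every $\lambda$-fit is either $L_*$-Lipschitz or has $\mathcal E\geqslant(1-N^{-1/2})^2$.*

*(ii) For a suitable constant $C_0$, define*
$$\begin{aligned}\lambda_N&=C_0/\log^2N,&Q_N&=C_0\log^2N&&\text{(geodesic)},\\ \lambda_N&=N^{-1/(2k+1)}\log^3N,&Q_N&=C_0N^{1/(2k+1)}\log^2N&&\text{(Lorentz)}.\end{aligned}$$
*Fix $P_0$. For any design and any teacher of penalty at most $P_0$, with high probability every $\lambda_N$-fit has $\mathcal E\leqslant3(1+P_0)\lambda_N$.*

*(iii) For each of these two penalties, there are designs and teachers of penalty at most $C$ such that, with high probability, every $\lambda$-fit for every $\lambda\geqslant0$ has $\mathcal E\geqslant1/(CQ_N)$.*

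Part (i) rules out consistency. By Theorem 1(ii), some teachers violate the Lipschitz bound $L_*$, and they do so by a fixed margin between two small balls. If each ball holds a fixed fraction of the design, the error stays away from zero however $\lambda$ is chosen.

*Proof* (i) Theorem 1(ii) gives $\inf\mathcal L\leqslant\lambda/c$. A fit with $P>1/c$ therefore has $\|\hat f-y\|_N^2\leqslant1/N$, while $\|y-g\|_N=1$. A fit with $P\leqslant1/c$ is $L_*$-Lipschitz.

(ii) Define
$$\Delta(Q)=\sup_{P\leqslant Q}\frac{|\langle\xi,f\rangle_N|}{1+P}.$$
The sets $\mathcal F(Q)$ are symmetric, and Jensen's inequality bounds their Rademacher averages by $\sqrt{\pi/2}\,\mathsf w$. Sum (6) over dyadic ranges of $P$. For $1\leqslant Q\leqslant N$ this gives
$$\mathbb E\Delta(Q)\leqslant\frac{C(\log N)^{3k}}{\sqrt N}\times\begin{cases}e^{C\sqrt Q}&\text{(geodesic)},\\Q^{k-1/2}&\text{(Lorentz)}.\end{cases}\tag{7}$$
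For any $\lambda$, comparing a fit with the teacher gives $\|\hat f-y\|_N^2+\lambda P\leqslant1+\lambda P_0+1/N$. Equivalently,
$$\mathcal E+\lambda P\leqslant\lambda P_0+2\langle\xi,\hat f-g\rangle_N+1/N.\tag{8}$$
Now take $\lambda=\lambda_N$. The first form shows that $P\leqslant3/\lambda$, and also $P_0\leqslant3/\lambda$ for large $N$. If $C_0$ is large, (7) gives $\mathbb E\Delta(3/\lambda)=o(\lambda)$. Hence $2\Delta(3/\lambda)\leqslant\lambda$ with high probability. The noise term in (8) is then at most $\lambda(2+P+P_0)$, which proves (ii).

(iii) In dimension $N+2$, choose the design
$$h_0(x_n)=\tfrac\varrho2(\mathbf e_0+\mathbf e_n+\zeta_n\mathbf e_{N+1}),\qquad\zeta_n\in\{0,1\}.$$
Let the fraction of indices with $\zeta_n=1$ be $\nu=\lfloor\theta N/Q_N\rfloor/N$, for a small constant $\theta>0$. The teacher has width one, zero biases, $W_1=(2\mu/\varrho)\mathbf e_{N+1}^\top$, later matrices equal to 1, and $a=\kappa/\tau^{\circ k}(\mu)$. Its penalty is constant, and $g(x_n)=\zeta_n$.

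Lemma 2, with $m=2$ and the choices of $M,B_i$ made in Theorem 2, gives a network with outputs $\xi$ and penalty at most $Q_N$. If $\lambda\leqslant1/(8Q_N)$, its loss is at most $\nu+1/8$. Every fit then has $\|\hat f-y\|_N\leqslant1/2$, so $\mathcal E\geqslant1/4$.

Now let $\lambda>1/(8Q_N)$, and suppose that $\mathcal E\leqslant\nu/16$. Then $\hat f(x_n)\geqslant3/4$ for some $n$. Since $|f|\leqslant C\sqrt P$ whenever $P\leqslant1$, the fit has $P\geqslant p_0$ for a constant $p_0>0$. Comparison with the zero network gives
$$\lambda P\leqslant\nu+2\langle\xi,\hat f\rangle_N+1/N.\tag{9}$$
As $\|\hat f\|_N\leqslant2\sqrt\nu$, this implies $P\leqslant48Q_N\sqrt\nu\leqslant\sqrt{Q_N}$ for small $\theta$.

By (7), $Q_N\,\mathbb E\Delta(\sqrt{Q_N})\to0$. In the Lorentz case this holds because the exponent of $N$ is $\frac{2k+3}{8k+4}-\frac12<0$. Thus, on an event of high probability that does not depend on $\lambda$, multiplying (9) by $Q_N$ gives
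$$P/8\leqslant\theta+o(1)(1+P).$$
This contradicts $P\geqslant p_0$ once $\theta<p_0/16$. Hence $\mathcal E>\nu/16$. ∎

It remains to prove the two lemmas. The first handles activations by covering all scalar Lipschitz functions, a device from [4, 8]. The additional difficulty is that $T$ mixes all neurons of a layer. By (3), it does so through only two scalar functions of the input, and we cover these separately.

**Lemma 1** *Fix $x_1,\dots,x_N\in\Omega_d$ and numbers $M_i,\bar B_i\geqslant1$. Let $S_i$ be the set of vectors $(\langle a,h_i(x_n)\rangle)_n$ with $\|a\|\leqslant1$, over all networks with $\|W_j\|_F\leqslant M_j$ and $B_j\leqslant\bar B_j$ for every $j$. Put*
$$L_1=5(1+\bar B_1)e^{\min(\bar B_1,\varrho M_1)},\qquad L_i=5(1+\bar B_i)e^{\bar B_i}\quad(i\geqslant2).$$
*Then $\mathsf w(S_k)\leqslant C\sqrt N(\log N)^{2k}\prod_{i=1}^kL_iM_i$.*

*Proof* Let $\Gamma_i$ be the largest of $1$, $\sup\|h_i(x_n)\|$ and $\mathsf w(S_i)/\sqrt N$. Since $\mathsf w(S_0)=\mathbb E\|\sum_n\chi_nh_0(x_n)\|\leqslant\varrho\sqrt N$, we have $\Gamma_0\leqslant1+\varrho$.

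Fix a layer $i$ and drop its index from $W,u,B,\bar B,L,M$. Write $h=h_{i-1}$, $S=S_{i-1}$, $\Gamma=\Gamma_{i-1}$ and $\Lambda=LM\Gamma$. Pre-activations and activations in this layer have norm at most $M\Gamma+\bar B\leqslant\Lambda$. By induction, it suffices to prove
$$\mathsf w(S_i)\leqslant C\Lambda\sqrt N\log^2N.\tag{10}$$

Put $V=(I-uu^\top)W$, $s_n=\langle u,Wh(x_n)\rangle$ and $t_n=\|Vh(x_n)\|$. Then $s\in MS$. For a standard Gaussian vector $\chi'$,
$$t_n=\sqrt{\pi/2}\;\mathbb E|\langle V^\top\chi',h(x_n)\rangle|,\qquad\mathbb E\|V^\top\chi'\|\leqslant M .$$
So $t\in2M\,\overline{\operatorname{conv}}\,|S|$, where $|S|$ is obtained from $S$ by taking coordinatewise absolute values. Let $U$ be the set of all triples $p=(s,t,(B/L)\mathbf 1)$ that occur. Applying (4) and contraction to the three components gives
$$\mathsf s(U)\leqslant CM\Gamma\sqrt N.$$

For $p\in U$, put $F_n=F_B(s_n,t_n)$, $G_n=G_B(s_n,t_n)$ and $\alpha_n=G_n/t_n$, with $\alpha_n=0$ if $t_n=0$. Then $|F_n|\leqslant\Lambda$ and $|\alpha_n|\leqslant L$. Holding these numbers fixed, let $S(p)$ consist of all vectors
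$$\big(\langle a,\tau(F_nu+\alpha_nVh(x_n))\rangle\big)_n .$$
Here $\|a\|\leqslant1$, $\|u\|=1$, $\|V\|_F\leqslant M$ and $h$ is admissible, but they need not generate $p$.

By (3), a network that does generate $p$ has its output in $S(p)$. Replacing $p$ by $p'\in U$ changes its $n$th pre-activation by at most
$$|F_n-F_n'|+|\alpha_n-\alpha_n'|\,t_n\leqslant|F_n-F_n'|+|G_n-G_n'|+L|t_n-t_n'| .$$
By Proposition 1(i), its output is within $CL\|p-p'\|$ of $S(p')$. Covering first $U$ and then each $S(p')$, we obtain
$$\mathsf s(S_i)\leqslant C\Lambda\sqrt N+C\sup_{p\in U}\mathsf s(S(p)).\tag{11}$$

Now fix $p$, and let
$$Z=\{(\eta F_n+M\alpha_nz_n)_n:\ |\eta|\leqslant1,\ z\in S\}.$$
Then $Z\subset[-2\Lambda,2\Lambda]^N$, and $\mathsf w(Z)\leqslant2\Lambda\sqrt N$ by contraction. Let $V_j$ be the $j$th row of $V$ and put $m_j=|u_j|+\|V_j\|/M$. The vector of pre-activations of neuron $j$ lies in $m_jZ$, and $\sum_j|a_j|m_j\leqslant2$.

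Let $\Phi$ be the class of 1-Lipschitz functions on $[-2\Lambda,2\Lambda]$ that vanish at $0$. It contains $\pm\tau(m_j\,\cdot)/m_j$ whenever $m_j>0$, so $S(p)\subset2\operatorname{conv}(\Phi\circ Z)$. The class $\Phi$ has a uniform $\delta$-net of size at most $e^{C\Lambda/\delta}$, and of size one if $\delta\geqslant2\Lambda$. Therefore
$$\mathsf s(\Phi\circ Z)\leqslant C\big(\Lambda\sqrt N+\mathsf s(Z)\big)\leqslant C\Lambda\sqrt N.$$
Taking convex hulls does not change $\mathsf w$, so (4) gives $\mathsf s(S(p))\leqslant C\Lambda\sqrt N\log N$. Substituting in (11) and using (4) once more proves (10). ∎

**Lemma 2** *Let $p,q>0$, and suppose that the projection of $h_0(x_n)$ onto the span of $\mathbf e_0,\dots,\mathbf e_N$ is $p\mathbf e_0+q\mathbf e_n$. Let $m\geqslant2$, and let $M\geqslant1$ and $B_i\geqslant0$ satisfy*
$$M^{k+1}\prod_{i=1}^k\frac{e^{B_i}}{1+B_i}\geqslant\sqrt N.$$
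*For every $\xi\in\{\pm1\}^N$ there is a network of width $m$, with bias sizes $B_i$ and $a_0=0$, such that $f(x_n)=\xi_n$ for all $n$ and*
$$\|a\|^2+\sum_i\|W_i\|_F^2\leqslant\frac{(B_1+C')^2}{p^2}+\frac4{\mu^4m}\sum_{i\geqslant2}(B_i+C')^2+C'M^2 .$$
*Here $C'$ may also depend on $m$ and $q$.*

*Proof* Put $u=\mathbf 1/\sqrt m$, $w=(1,-1,0,\dots,0)/\sqrt2$ and $K=\mu\sqrt m/2$. Define
$$t_k=\frac\mu{2M},\qquad t_{i-1}=\frac{(1+B_i)e^{-B_i}}{M}\,t_i .$$
Then all $t_i\leqslant\mu/2$, and $t_0\leqslant N^{-1/2}$. Proposition 1(ii) supplies $s_i,\epsilon_i$ with
$$T_{B_i,u}(s_iu\pm\epsilon_it_iw)=Ku\pm t_iw,\qquad|s_i|\leqslant B_i+C_K,\qquad\epsilon_it_i\leqslant C_KMt_{i-1}.$$
The vectors $Ku\pm t_iw$ lie in $[0,\mu]^m$, and swapping the first two coordinates exchanges them. By (1),
$$\tau(Ku\pm t_iw)=\bar h_i\pm\delta_iw,\qquad\bar h_i\perp w,\qquad\delta_i\geqslant\mu t_i,\qquad\|\bar h_i\|\geqslant\langle\bar h_i,u\rangle\geqslant\mu K .$$
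Set $a=\kappa w/\delta_k$ and
$$W_1=\frac{s_1}p\,u\mathbf e_0^\top+\frac{\epsilon_1t_1}q\,w\sum_n\xi_n\mathbf e_n^\top,\qquad W_i=\frac{s_i\,u\bar h_{i-1}^\top}{\|\bar h_{i-1}\|^2}+\frac{\epsilon_it_i}{\delta_{i-1}}\,ww^\top\quad(i\geqslant2).$$
By induction $h_i(x_n)=\bar h_i+\xi_n\delta_iw$, so $f(x_n)=\xi_n$. The two summands of each matrix are orthogonal. The second summands and $a$ have norm at most a constant times $M$, and the first summands give the remaining terms of the bound. ∎

## 4 Consequences in Fixed Dimension

### 4.1 Realizable Case

The designs in Theorem 3(iii) are high-dimensional, whereas hyperbolic embeddings are often used in dimension two. For ReLU networks, neither high dimension nor a special teacher is needed.

Call a design *$q$-separated*, for $q>0$, if for some unit vector $\ell$ the numbers $z_n=\langle\ell,h_0(x_n)\rangle$ are pairwise at least $N^{-q}$ apart. By a union bound, independent samples from a fixed bounded density on $\Omega_d$ are 3-separated with probability $1-O(1/N)$.

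**Theorem 4** *Let $\sigma$ be ReLU and $k\geqslant2$. Let $\psi$ be any nondecreasing unbounded bias penalty with $\psi(0)=0$ and $\psi(B)=e^{o(B)}$. Fix $q,P_0,g_0>0$, on which constants may now depend, as they may on $\psi$. Consider any $q$-separated design and any teacher with penalty at most $P_0$ and $\|g\|_N\geqslant g_0$. With high probability, every $\lambda$-fit for every $\lambda\geqslant0$ satisfies*
$$\mathcal E\geqslant C^{-1}\big[\log^2N+\psi((2q+3)\log N)\big]^{-2}=N^{-o(1)}.$$
*In particular, the geodesic penalty gives $\mathcal E\geqslant1/(C\log^4N)$.*

*Proof* The teacher has bounded parameters, so $|y_n|\leqslant Y$ for a constant $Y$. We first interpolate the labels with penalty at most
$$Q=C\log^2N+\psi((2q+3)\log N).$$
Order the points so that $z_1<\dots<z_N$, and put $z_0=z_1-1$, $\delta=N^{-q}$ and $\eta=\delta N^{-2}$. The first layer has width $N+1$, bias size 1, and matrix $W_1=\eta(1,\dots,1,0)^\top\ell^\top$. Its unit bias direction has $u_j=-\eta\coth(1)z_{j-1}$ for $j\leqslant N$, and $u_{N+1}>0$.

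The quantities $r^2$, $s$ and $1-u_{N+1}$ are $O(N\eta^2)$. So (2) gives
$$T(v)=(1+O(N\eta^2))\,u+(\coth1+O(N\eta^2))\,v.$$
With $H_{nj}=(z_n-z_{j-1})_+$, it follows that
$$h_1(x_n)_j=\eta\coth(1)\big(H_{nj}+O(N\eta^2)\big)\quad(j\leqslant N),\qquad h_1(x_n)_{N+1}=1+O(N\eta^2).$$
The entries of $H^{-1}\phi$ are the slope changes of a piecewise linear interpolant of $\phi$, so $\|H^{-1}\|_{\infty\to\infty}\leqslant4/\delta$. The perturbation of $H$ has norm $O(N^2\eta^2)=o(\delta)$. Hence every $\phi\in\mathbb R^N$ can be written as $\phi_n=\langle\omega,h_1(x_n)\rangle$ with
$$\|\omega\|\leqslant\frac{C\sqrt N}{\eta\delta}\|\phi\|_\infty=CN^{2q+5/2}\|\phi\|_\infty.\tag{12}$$
For $\phi=\mathbf 1$ we can take $\|\omega\|\leqslant C$, by using the last neuron and correcting its $O(N\eta^2)$ error with (12).

The second layer has width 3, bias direction $(0,0,1)$ and bias size $(2q+3)\log N$. Put $\phi_n=(y_n+Y)/(2Y)$ and $w_n=(\phi_n,\sqrt{1-\phi_n^2},0)$. Take $s,\epsilon$ from Proposition 1(ii) with $K=0$ and $t=1$, and choose $W_2$ so that
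$$W_2h_1(x_n)=(0,0,s)+\epsilon w_n .$$
By the preceding paragraph, its first two rows can have norm $o(1)$ and its third norm $O(\log N)$. Now $h_2(x_n)=w_n$. Any later layers copy the first coordinate with zero bias, and the output layer returns $2Y\phi_n-Y=y_n$. The penalty is at most $Q$.

If $\lambda\leqslant1/(8Q)$, comparison with this network gives $\mathcal E\geqslant1/4$. Otherwise, suppose that $\sqrt{\mathcal E}\leqslant\theta/Q\leqslant8\theta\lambda$ for a small constant $\theta$. By (8), the fit has $P\leqslant P_0+1$, so its hidden vectors and outputs are bounded. Since $\|\hat f\|_N\geqslant g_0/2$, we have $a_0^2+\|a\|^2\geqslant p_1$ for a constant $p_1>0$.

Multiplying $(a_0,a)$ by $1-N^{-1/2}$ cannot lower the loss by more than $1/N$. Expanding this condition gives
$$\lambda p_1\leqslant2\langle y-\hat f,\hat f\rangle_N+CN^{-1/2}\leqslant C\sqrt{\mathcal E}+2|\langle\xi,g\rangle_N|+CN^{-1/2}.$$
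By Chebyshev's inequality, $|\langle\xi,g\rangle_N|\leqslant N^{-1/4}$ with high probability. As $\lambda\geqslant N^{-o(1)}$, the right side is then at most $(8C\theta+o(1))\lambda$. This is a contradiction for small $\theta$. ∎

### 4.2 Riemannian Training

The proof of [13, Theorem 1] obtains bounded iterates from coercivity of the loss. This step is valid for the geodesic and Lorentz penalties. For the Poincaré penalty, the iterates need not be bounded.

We use the largest steps allowed there,
$$\gamma_t=\min\big(2/C_t,\ 1/|\operatorname{grad}\mathcal L|,\ 1/t\big),$$
where $C_t$ is the Lipschitz constant of the gradient on the unit ball about the current iterate. By [13, (3)], a step lowers the loss by at least $\gamma_t(1-C_t\gamma_t/2)|\operatorname{grad}\mathcal L|^2\geqslant0$.

**Corollary 1** *Take the Poincaré penalty, any $\lambda>0$, the smooth activation $\sigma(t)=\log((1+e^t)/2)$, and fixed widths at least $\max(d,2)$. Give two distinct points of $\Omega_d$ the labels $0$ and $Y>2DL_*+2\sqrt{\lambda/c}$. Then $\mathcal L$ has no minimizer. For a nonempty open set of initial parameters, Riemannian gradient descent sends a bias to the boundary of the ball along a subsequence.*

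*Proof* If $P\leqslant1/c$, Theorem 1(i) bounds the training error below by $(Y-2DL_*)^2/4>\lambda/c$. Hence $\mathcal L>\lambda/c$ everywhere. In the construction of Theorem 1(ii), use a single neuron with pre-activations $0$ and $R$ at the two points. Its output weight $\kappa Y/\tau(R)$ tends to zero as $R\to\infty$, so no repetition is needed. Thus $\inf\mathcal L=\lambda/c$, and the infimum is not attained.

The loss is smooth and definable in the real exponential field, which is o-minimal [14]. Its critical set is therefore a finite union of connected $C^1$ manifolds [1], so it has finitely many critical values. Choose $\mathcal L_*>\lambda/c$ below all of them, and start in the open set $\{\mathcal L<\mathcal L_*\}$.

Suppose the iterates stayed in a compact set. Then $C_t$ would be bounded, and the gradient norm would be bounded above and away from zero. Eventually $\gamma_t=1/t$, and each step would lower the loss by a fixed multiple of $1/t$, which is impossible. The Euclidean parameters stay bounded because $\lambda P<\mathcal L_*$, so a bias must be unbounded. ∎

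## 5 Conclusion

Weight decay in an HFFNN has to compete with the exponential amplification produced by its biases. The Poincaré penalty stops constraining a wide network once the budget exceeds $1/c$. The geodesic penalty is coercive, but gives only a logarithmic worst-case rate. Replacing $\|b\|^2$ by the Lorentz penalty $4\|b\|^2/(1-c\|b\|^2)^2$ gives both coercivity and a polynomial rate, and Theorem 4 shows that for ReLU networks no coercive subexponential penalty can do so.

Our rates concern near-minimizers of the loss and measure error on the design points. Two questions about the geodesic penalty in fixed dimension remain open. One is the exact order for ReLU, which lies between $\log^{-4}N$ and $\log^{-2}N$. The other is whether analytic activations such as tanh allow a faster rate.
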